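# On the accessibility of the solutions of a complex equation by Newton's method

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a solution of a scalar complex equation, we divide the radius of its ball of convergence for Newton's method by the distance to the nearest other solution, and call the quotient its accessibility. For polynomials of degree $d\ge2$ with simple zeros, the known lower bound is $1/(2d-1)$. We prove that some zero has accessibility at least $1/9$ and that, for each $m\le d$, at least $m$ zeros have accessibility at least $1/(2m+11)$. We determine the best possible bound asymptotically as $m\to\infty$. We then consider the entire functions with at least two zeros, all simple, that satisfy $|F^{(k)}(x)|\le\omega(|x|)$ for a given positive non-decreasing $\omega$. Each of them has a zero with accessibility above a common positive constant if and only if $\liminf_{t\to\infty}t^{-1/2}\log\omega(t)=0$.

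*Keywords:* Newton's method, local convergence, accessibility, polynomial zeros, minimum modulus

## 1. Introduction

We consider an equation $F(x)=0$ and Newton's method

$$x_n=N(x_{n-1}),\qquad N(x)=x-[F'(x)]^{-1}F(x),\qquad n\in\mathbb N. \tag{1}$$

A local convergence theorem provides a ball around a solution $x^*$ from which (1) converges to $x^*$. Dennis and Schnabel [1] and Rheinboldt [2] obtain such a ball from a Lipschitz constant of $F'$, and Wang [3] and Ferreira [4] obtain it from majorant functions. Ezquerro, González and Hernández [5] use the following conditions in Banach spaces, with $k\ge3$:

(C₁) $\|[F'(x^*)]^{-1}\|\le\gamma$ and $\|F^{(i)}(x^*)\|\le\alpha_i$ for $2\le i\le k-1$.

(C₂) $\|F^{(k)}(x)\|\le\omega(\|x\|)$ on the domain of $F$, with $\omega$ continuous and non-decreasing.

Provided that the ball lies in the domain, their radius is the positive root of

$$\gamma\left(\sum_{i=1}^{k-2}\frac{\alpha_{i+1}}{i!}t^i+\frac{t^{k-1}}{(k-1)!}\,\omega(\|x^*\|+t)\right)=\delta,\qquad 0<\delta<\frac{k}{2k-1}. \tag{2}$$

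They read this radius as a measure of the accessibility of $x^*$. They also single out polynomials of degree $k$, for which (C₂) holds with $\omega$ constant.

Condition (C₁) concerns one solution, whereas (C₂) is shared by all of them. This suggests a question. *Can all the solutions of an equation be poorly accessible at once, or does (C₂) alone force one of them to have a large ball of convergence?*

We answer it for scalar complex equations. Let $\mathcal E$ be the class of entire functions that have at least two zeros, all of them simple. For a zero $x^*$ of $F\in\mathcal E$, let $\rho(x^*)$ be the radius of the largest open ball centred at $x^*$ from every point of which (1) is well defined and converges to $x^*$. Let $s(x^*)$ be the distance from $x^*$ to the nearest other zero. The *accessibility* of $x^*$ is the scale-invariant number

$$A(x^*)=\rho(x^*)/s(x^*)\in(0,1].$$

For polynomials of degree $d$, Tilli [6] obtained a lower bound of order $1/d$. The best general bound that we know is Proinov's [7]:

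$$A(x^*)\ge\frac1{2d-1}. \tag{3}$$

Balls of this order are also used in global analyses of Newton's method, such as [8]. The order $1/d$ is correct for the worst zero. We show that, up to an additive constant, the degree in (3) can be replaced by the rank of the zero in order of decreasing accessibility. We know of no earlier bound independent of the degree, even for the best zero.

In Section 2, we prove this result. In Section 3, we find the exact asymptotic dependence on the rank. In Section 4, we characterize the functions $\omega$ for which (C₂) forces an accessible solution. In Section 5, we give examples, two of which show that the result does not extend to real equations or to systems.

## 2. Local convergence at the most accessible solutions

We select a zero by removing a ball around each zero and minimizing the modulus of the function on what remains. Isolating points by balls tied to nearest-neighbour distances is a familiar device for Coulomb systems, with roots in Onsager's work [9]. We write $\mu_G(t)=\min_{|x|=t}|G(x)|$.

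**Lemma 1.** *Let $G$ be an entire function with only simple zeros and $\limsup_{t\to\infty}\mu_G(t)=\infty$. To each zero $a$ assign a number $s_a>0$ such that $s_a\le|a-b|$ for every other zero $b$. Then there are a zero $a$, a constant $c\neq0$ and a holomorphic function $h$ on $B(0,3/4)$ such that*

$$G(a+s_az)=c\,z\,e^{h(z)},\qquad \operatorname{Re}h\ge0,\qquad \operatorname{Re}h(0)\le\frac{11}5 .$$

**Proof.** Since $2\log3<11/5$, we can fix $\theta<1/4$ so close to $1/4$ that

$$\frac{3/4+\theta}{3/4-\theta}\,L\le\frac{11}{5},\qquad\text{where } L=\log\frac{1-\theta}{\theta}. \tag{4}$$

Put $\beta=\frac1{2\pi}\arccos\frac{3}{4(1-\theta)}>0$ and fix $H>L/\beta$.

Let $E$ be the complement of the union of the balls $B(a,\theta s_a)$. For distinct zeros $a$ and $b$, the ball $B(b,\theta s_b)$ does not meet the closed ball of centre $a$ and radius $(1-\theta)|a-b|$. Hence the removed balls form a locally finite family, and each circle $|x-a|=(1-\theta)s_a$ lies in $E$.

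Take $y\in E$ and $T>|y|$ with $\mu_G(T)\ge e^H|G(y)|$. Let $\xi$ minimize $|G|$ on the compact set $E\cap\overline{B(0,T)}$. Then $G(\xi)\ne0$ and $|\xi|<T$. By the minimum modulus principle, $\xi$ is not an interior point of this set, so $|\xi-a|=\theta s_a$ for some zero $a$.

We now use the variable $z=(x-a)/s_a$. The point $\xi$ becomes a point $z_0$ with $|z_0|=\theta$, and $B(0,T)$ becomes an open disc $D$ containing $z_0$. The function

$$P(z)=\log\frac{(1-\theta)\,|G(a+s_az)|}{|z|\,|G(\xi)|}$$

is harmonic in $|z|<1$, and $P(z_0)=L$. Let $\Delta=D\cap B(0,1-\theta)$. By the choice of $\xi$, we have $P\ge0$ on the part of $\partial\Delta$ where $|z|=1-\theta$. By the choice of $T$, we have $P\ge H$ on $\partial\Delta\cap\partial D$. In particular, $P\ge0$ in $\Delta$.

Next, we prove that $B(0,3/4)\subset D$. Otherwise, $\partial D$ has a point in $B(0,3/4)$. The tangent to $\partial D$ at this point cuts off a closed arc $J$ of the circle $|z|=1-\theta$ that is disjoint from $\overline D$. This arc makes up a fraction at least $2\beta$ of the circle. Let $v$ be the harmonic measure of $J$ in $B(0,1-\theta)$. Then $P\ge Hv$ on $\partial\Delta$, and hence in $\Delta$. By Harnack's inequality,

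$$L=P(z_0)\ge Hv(z_0)\ge H(1-2\theta)\,v(0)\ge H\beta,$$

which contradicts the choice of $H$.

Therefore $P\ge0$ in $B(0,3/4)$. Harnack's inequality and (4) give $P(0)\le11/5$. It suffices to take $h$ holomorphic with $\operatorname{Re}h=P$. □

**Theorem 2.** *Let $F\in\mathcal E$ and $m\ge1$, and suppose that*

$$\limsup_{t\to\infty}t^{1-m}\mu_F(t)=\infty, \tag{5}$$

*as is the case if $F$ is a polynomial of degree at least $m$. Then $F$ has distinct zeros $x_1^*,\dots,x_m^*$ with the following properties. Put $s_j=s(x_j^*)$ and*

$$\varepsilon_1=\frac{s_1}{9},\qquad \varepsilon_j=\frac{s_j}{2j+11}\quad(j\ge2).$$

*For every $x_0\in B(x_j^*,\varepsilon_j)$, the sequence (1) is well defined, stays in this ball and converges to $x_j^*$, with*

$$|x_n-x_j^*|\le\frac{1}{\varepsilon_j}|x_{n-1}-x_j^*|^2,\qquad n\in\mathbb N. \tag{6}$$

*Moreover,*

$$\left|\frac{F^{(i)}(x_j^*)}{i!\,F'(x_j^*)}\right|\le\left(\frac{j+5}{s_j}\right)^{i-1},\qquad i\ge2. \tag{7}$$

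**Proof.** Suppose that $x_1^*,\dots,x_{j-1}^*$ have been chosen, where $1\le j\le m$. By (5), Lemma 1 applies to

$$G(x)=F(x)\Big/\prod_{l<j}(x-x_l^*),$$

with the numbers $s_a=s(a)$ computed from all the zeros of $F$. Let $x_j^*$ be the zero that it provides, and put $f(z)=F(x_j^*+s_jz)$. For $|z|<3/4$,

$$\frac{f'(z)}{f(z)}=\frac1z+g(z),\qquad g(z)=h'(z)+\sum_{l<j}\frac1{z-w_l}, \tag{8}$$

where $w_l=(x_l^*-x_j^*)/s_j$ and $|w_l|\ge1$. By the Herglotz representation, there is a positive measure $\sigma$ on the unit circle, of mass at most $11/5$, such that

$$zh'(z)=\int\frac{2u}{(1-u)^2}\,d\sigma(\zeta),\qquad u=\frac43\,\zeta z. \tag{9}$$

First, we prove (6). For $u=\tau e^{\mathrm i\varphi}$,

$$\operatorname{Re}\frac{u}{(1-u)^2}=\frac{\tau\left((1+\tau^2)\cos\varphi-2\tau\right)}{(1-2\tau\cos\varphi+\tau^2)^2}.$$

The derivative of this expression with respect to $\cos\varphi$ has the sign of

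$$(1+\tau^2)^2+2\tau(1+\tau^2)\cos\varphi-8\tau^2\ \ge\ (1-4\tau+\tau^2)(1+\tau)^2.$$

Thus, for $\tau\le2-\sqrt3$, its minimum over $\varphi$ is $-\tau/(1+\tau)^2$. If $|z|\le1/9$, then $\tau=4|z|/3\le4/27$, and (9) gives

$$-\operatorname{Re}\,zh'(z)\le\frac{22}{5}\,\frac{\tau}{(1+\tau)^2}\le\min\left\{\frac{2376}{4805},\ 6|z|\right\}.$$

Let $r=\varepsilon_j/s_j$ and $|z|\le r$. For $j=1$, the first bound gives $\operatorname{Re}\,zg(z)>-1/2$. For $j\ge2$, the second bound gives the same conclusion, since

$$-\operatorname{Re}\,zg(z)\le6r+\frac{(j-1)r}{1-r}<\frac{(j+5)r}{1-r}=\frac12 .$$

Consequently, $|zg(z)|<|1+zg(z)|$. So $f'$ has no zeros on $|z|\le r$, and the Newton map of $f$,

$$N_f(z)=\frac{z^2g(z)}{1+zg(z)}, \tag{10}$$

satisfies $|N_f(z)|\le|z|$ there. The maximum principle applied to $N_f(z)/z^2$ yields $|N_f(z)|\le|z|^2/r$. This proves (6) and the convergence.

To prove (7), write $g(z)=\sum_{n\ge1}b_nz^{n-1}$. From (8) and (9),

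$$|b_n|\le6n\left(\frac43\right)^{n-1}+j-1\le(j+5)^n. \tag{11}$$

Hence the Taylor coefficients of $f(z)/(zf'(0))=\exp\left(\sum_n b_nz^n/n\right)$ are bounded in modulus by those of $1/(1-(j+5)z)$. This is (7). □

For a polynomial, the proof also identifies $x_1^*$. It can be any zero $a$ for which the minimum of $|F|$ on the circle $|x-a|=\theta s(a)$ is smallest.

**Remark 3.** By (6), $|x_n-x_j^*|\le\varepsilon_j\left(|x_0-x_j^*|/\varepsilon_j\right)^{2^n}$, so the convergence is quadratic from the first step. For a polynomial of degree $d$, the choice $m=d$ numbers all the zeros, and Theorem 2 improves (3) for every $j\le d-7$.

**Remark 4.** Inequality (7) says that Smale's invariant [10] at $x_j^*$ is at most $\Gamma=(j+5)/s_j$. It therefore supplies the data in (C₁). Normalize $x_j^*=0$ and $F'(0)=1$. On $B(0,1/(2\Gamma))$ we may take $\alpha_i=i!\,\Gamma^{i-1}$ and $\omega(t)=k!\,\Gamma^{k-1}(1-\Gamma t)^{-k-1}$. At $t=1/(7\Gamma)$, the left-hand side of (2) is at most $\frac{13}{36}+\frac{49}{432}<\frac12$. So, with $\delta=1/2$, the radius of [5] at $x_j^*$ exceeds $s_j/(7j+35)$ for every $k\ge3$.

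## 3. The exact dependence on the rank

We need two facts whose proofs use standard arguments of complex dynamics [11]. Let $K$ be the largest modulus of a point whose orbit under $\zeta\mapsto\zeta+\zeta^2$ is bounded. The points $-1\pm\mathrm i$ form a cycle. In the variable $u=\zeta+1/2$ the map is $u^2+1/4$, whose orbits escape if $|u|>(1+\sqrt2)/2$. Hence

$$\sqrt2\le K\le1+1/\sqrt2 .$$

**Lemma 5.** *(a) If $x^*$ is a zero of $F\in\mathcal E$, then $\rho(x^*)\,|F''(x^*)|\le2|F'(x^*)|$.*

*(b) Let $f_\nu\in\mathcal E$ vanish at $0$. Suppose that $g_\nu(z)=f_\nu'(z)/f_\nu(z)-1/z$ tends to a constant $b$, uniformly on compact subsets of $\mathbb C$. Then the radii $\rho_\nu$ of $f_\nu$ at $0$ tend to $1/(K|b|)$, understood as $\infty$ if $b=0$.*

**Proof.** (a) Take $x^*=0$ and $b=F''(0)/(2F'(0))$. The iterates $N^n$ are holomorphic in $B(0,\rho(0))$. Since $0$ is attracting, they tend to $0$ locally uniformly there. As $N^n(x)=b^{2^n-1}x^{2^n}+\cdots$, Cauchy's estimate gives $|b|r<1$ for every $r<\rho(0)$.

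(b) By (10), the Newton maps $N_\nu$ tend to $N_\infty(z)=bz^2/(1+bz)$, locally uniformly where $1+bz\neq0$. There is also $\eta>0$ such that $|N_\nu(z)|\le|z|/2$ for $|z|\le\eta$ and all large $\nu$. If $b\ne0$, the change of variable $\zeta=1/(bz)$ conjugates $N_\infty$ to $\zeta+\zeta^2$.

Let $r<1/(K|b|)$. Some iterate of $N_\infty$ maps the disc $|z|\le r$ into $B(0,\eta/2)$, and the intermediate images are compact sets that avoid the pole. For large $\nu$, the same iterate of $N_\nu$ is defined on this disc and maps it into $B(0,\eta)$. Thus $\rho_\nu\ge r$.

Now let $b\ne0$ and $r>1/(K|b|)$. Repelling periodic points are dense in the Julia set [11], which is the boundary of the set of points with bounded orbit. So $N_\infty$ has a repelling periodic point with $0<|z|<r$. Its cycle avoids the pole, because $\infty$ is fixed. By Hurwitz's theorem, $N_\nu$ has a periodic point with $0<|z|<r$ for large $\nu$. Thus $\rho_\nu<r$. □

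For $d\ge2$ and $1\le m\le d$, let $c(m,d)$ be the largest constant such that every polynomial of degree $d$ with simple zeros has at least $m$ zeros with $A\ge c(m,d)$.

**Theorem 6.** *As $m\to\infty$, we have $m\,c(m,d)\to1/K$, uniformly in $d\ge m$.*

**Proof.** Consider any sequence of polynomials in $\mathcal E$ with degrees $d\ge m\to\infty$. For each of them, take any one of the $m$ zeros $x_j^*$ given by Theorem 2. In the variable defined by $x=x_j^*+s_jz/m$, the function $g$ of (8) is replaced by $g(z/m)/m$. By the first inequality in (11),

$$\frac{|g(0)|}{m}\le1+\frac5m,\qquad \frac{g(z/m)-g(0)}{m}\to0$$

uniformly on compact sets. So every subsequence has a further subsequence to which Lemma 5(b) applies with $|b|\le1$. Hence $\liminf mA(x_j^*)\ge1/K$, which is the lower bound.

For the upper bound, take the polynomial with zeros $Q,Q^2,\dots,Q^d$, where $Q\ge2$. For $j\ge2$ we have $s(Q^j)=Q^j-Q^{j-1}$. The normalized positions $w_l=(Q^l-Q^j)/s(Q^j)$ of the other zeros satisfy

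$$1\le-w_l\le\frac Q{Q-1}\quad(l<j),\qquad w_l\ge Q^{\,l-j}\quad(l>j). \tag{12}$$

Choose $Q=m$. Along any sequence with $d\ge j\ge m\to\infty$, it follows from (12) that

$$\frac1j\sum_{l\ne j}\frac{1}{z/j-w_l}\to1$$

uniformly on compact sets. Lemma 5(b) gives $jA(Q^j)\to1/K$. Only $m-1$ zeros have $j<m$, and so

$$c(m,d)\le\max_{j\ge m}A(Q^j)\le\frac{1+o(1)}{Km}.\qquad\square$$

If we fix $d$ and let $Q\to\infty$ in (12), then $s\,|F''/(2F')|$ at the zero $Q^j$ tends to $j-1$ for $j\ge2$. Hence the number $j+5$ in (7) cannot be replaced by any number below $j-1$.

## 4. The admissible functions $\omega$

We now return to (C₂). We use Heins's form of Wiman's theorem [12]: if $G$ is a non-constant entire function and $\mu_G$ is bounded, then

$$\liminf_{t\to\infty}\,t^{-1/2}\log\max_{|x|=t}|G(x)|>0 .$$

**Theorem 7.** *Let $k\ge0$ and let $\omega:[0,\infty)\to(0,\infty)$ be non-decreasing. Let $\mathcal E_\omega$ be the class of all $F\in\mathcal E$ with $|F^{(k)}(x)|\le\omega(|x|)$ on $\mathbb C$, and put $\ell=\liminf_{t\to\infty}t^{-1/2}\log\omega(t)$.*

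*(a) If $\ell=0$, the conclusions of Theorem 2 hold for every $F\in\mathcal E_\omega$ and every $m$ not exceeding the number of its zeros. In particular, $F$ has a zero with $A\ge1/9$.*

*(b) If $\ell>0$, then for every $\epsilon>0$ there is $F\in\mathcal E_\omega$ all of whose zeros have $A<\epsilon$.*

**Proof.** (a) Taylor's formula gives $|F(x)|\le C(1+|x|)^k\,\omega(|x|)$. Divide $F$ by the linear factors of $m-1$ of its zeros. The quotient $G$ is entire and non-constant, and satisfies the same bound for large $|x|$. Since $\ell=0$, the theorem just quoted shows that $\mu_G$ is unbounded. This gives (5).

(b) We arrange the zeros in vertical columns:

$$a_{n,l}=n^4+\mathrm i\,l\,n^{5/2},\qquad 1\le l\le W_n=\lfloor n-n^{3/4}\rfloor,\qquad n\ge1 .$$

For an integer $n_0$ to be chosen later, let

$$F(x)=\prod_{n\ge n_0}\ \prod_{l=1}^{W_n}\left(1-\frac{x}{a_{n,l}}\right).$$

At most $\sqrt r$ of these zeros have modulus at most $r$. Hence the product converges, $F\in\mathcal E$, and

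$$\log|F(x)|\le|x|\int_0^\infty\frac{\sqrt r\,dr}{r(r+|x|)}=\pi\sqrt{|x|}. \tag{13}$$

Since $|n^4-q^4|\ge n^3|n-q|$ for $q\ge1$, we also have $s(a_{n,l})\ge n^{5/2}$.

Fix a zero $a=a_{n,l}$. For $q\ne n$, put

$$S_q=\operatorname{Re}\sum_{l'=1}^{W_q}\frac1{a-a_{q,l'}}.$$

The number $F''(a)/(2F'(a))$ is the sum of $1/(a-a')$ over the other zeros $a'$. The zeros in column $n$ contribute nothing to its real part, and $S_q\ge0$ for $q<n$. Therefore

$$\operatorname{Re}\frac{F''(a)}{2F'(a)}\le S:=\sum_{q\ge1,\ q\ne n}S_q, \tag{14}$$

and $S$ does not depend on $n_0$. We estimate $S$ for large $n$. All the implied constants below are absolute, and $I=\lfloor n^{2/3}\rfloor$.

*Near columns.* For $1\le j\le I$ and $l'\le W_{n-j}$, put $U=a-a_{n-j,l'}$ and $V=a-a_{n+j,l'}$. Then $|U|,|V|\ge n^3j$ and $|U+\overline V|=O(n^2j^2+n^{5/2}j)$. It follows that

$$\left|\operatorname{Re}\left(\frac1U+\frac1V\right)\right|\le\frac{|U+\overline V|}{|U||V|}=O\left(n^{-4}+n^{-7/2}j^{-1}\right).$$

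There are at most $n$ such pairs. The $W_{n+j}-W_{n-j}=O(j)$ unpaired points contribute at most $1/(n^3j)$ each in modulus. Hence $S_{n-j}+S_{n+j}=O(n^{-3}+n^{-5/2}j^{-1})$, and

$$\sum_{0<|q-n|\le I}S_q=O(n^{-7/3}). \tag{15}$$

*Far columns.* For real $X\ne0$ and $Y$, we have $\left|\operatorname{Re}\frac1{X+\mathrm iY}-\frac1X\right|\le Y^2/|X|^3$. Thus

$$\left|S_q-\frac{W_q}{n^4-q^4}\right|\le\frac{q\,\max\{n,q\}^7}{|n^4-q^4|^3}.$$

The right-hand side is $O(n^{-1}|n-q|^{-3})$ for $q\le2n$ and $O(q^{-4})$ for $q>2n$. Its sum over $|q-n|>I$ is therefore $O(n^{-7/3})$. Replacing $W_q$ by $q-q^{3/4}$ causes a further total error $O(n^{-3}\log n)$.

For $p\in\{3/4,1\}$, the function $t^p/(n^4-t^4)$ is monotone on $(0,n)$ and on $(n,\infty)$. Comparing the sum with the integral, we get

$$\sum_{|q-n|>I}\frac{q^p}{n^4-q^4}=n^{p-3}\int_{t>0,\ |t-1|>I/n}\frac{t^p\,dt}{1-t^4}+O\left(\frac{n^{p-3}}{I}\right).$$

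The substitution $t\mapsto1/t$ in the part $t>1$ shows that the integral equals $\kappa_p+O(I/n)$, where

$$\kappa_p=\int_0^1\frac{t^p-t^{2-p}}{1-t^4}\,dt .$$

Here $\kappa_1=0$ and $\kappa:=\kappa_{3/4}>0$. Together with (15), this gives

$$S=-\kappa\,n^{-9/4}+O(n^{-7/3}).$$

*Conclusion.* If $n_0$ is large, (14) gives $|F''(a)/(2F'(a))|\ge\frac\kappa2n^{-9/4}$ at every zero $a=a_{n,l}$. By Lemma 5(a),

$$A(a)\le\frac2\kappa\,n^{9/4-5/2}\le\frac2\kappa\,n_0^{-1/4},$$

which is less than $\epsilon$ for $n_0$ large enough.

Finally, since $\ell>0$, there are $c_0,\eta>0$ with $\omega(t)\ge c_0e^{\eta\sqrt t}$ for all $t\ge0$. Put $\widetilde F(x)=cF(\eta^2x/\pi^2)$ with $c>0$. By (13) and Cauchy's estimate on circles of radius $1$,

$$|\widetilde F^{(k)}(x)|\le c\,k!\,e^{\eta}e^{\eta\sqrt{|x|}}.$$

So $\widetilde F\in\mathcal E_\omega$ for small $c$. Its zeros have the same accessibilities as those of $F$. □

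## 5. Examples

First, let $F(x)=x^d-1$. At every zero, $s=2\sin(\pi/d)$ and $|F''/(2F')|=(d-1)/2$. By Lemma 5(a),

$$A\le\frac{1}{(d-1)\sin(\pi/d)}\to\frac1\pi .$$

The best universal constant for the most accessible zero therefore lies between $1/9$ and $1/\pi$. We have not determined its exact value.

Next, let $F(x)=\prod_{j=1}^d(x-2^j)$. At the zero $2^j$, with $j\ge3$, we have $s=2^{j-1}$ and

$$s\,\frac{F''}{2F'}=\frac12\left(j-1+\sum_{l=1}^{j-1}\frac1{2^l-1}-\sum_{l=1}^{d-j}\frac1{2^l-1}\right)>\frac{j-2}{2}.$$

By Lemma 5(a), the $m$th largest accessibility is at most $2/(m-2)$ for $3\le m\le d$. Table 1 compares this upper bound with the two general lower bounds.

**Table 1.** Bounds for the $m$th largest accessibility when $d=10^4$.

| $m$ | Lower bound (3) | Lower bound of Theorem 2 | Upper bound |
|---|---|---|---|
| 1 | 1/19999 | 1/9 | 1 |
| 10 | 1/19999 | 1/31 | 1/4 |
| 100 | 1/19999 | 1/211 | 1/49 |
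| 1000 | 1/19999 | 1/2011 | 1/499 |

For real equations, the non-real solutions must be counted in $s$. Let $p(u)=u\left((u-2\epsilon)^2+\epsilon^2\right)$ with $\epsilon>0$, and let $F(x)=p(x^2-1)$. The only real zeros of $F$ are $\pm1$, but $F'$ vanishes at $\pm\sqrt{1+\epsilon}$. Both intervals of convergence thus have radius at most $\epsilon/2$.

Lastly, consider the system $F(x,y)=\left(x^2-1,\ y(1+M(x^2-1))\right)$ in $\mathbb C^2$, with $M>1$. Its only solutions are $(\pm1,0)$, and both are regular. The Jacobian is singular at $(\pm\sqrt{1-1/M},0)$, so both balls of convergence have radius at most $1/M$ in the max-norm. Hence no positive lower bound holds for systems, even of degree three in two unknowns.
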